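\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\cost}{cost}
\begin{document}

\title{A data-rate theorem for discrete-time linear systems with disturbances on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time linear control systems on arbitrary connected Lie groups, with disturbances acting by right translations. For systems controllable in a fixed number of steps we determine the critical data rate for keeping the state bounded. For disturbances in a compact set and initial sets of positive Haar measure, it is the logarithm of a joint spectral radius. For stationary ergodic disturbances with finite first moment and an independent initial state with a density, the critical rate for boundedness in probability is a sum of positive Lyapunov exponents. At any given rate, a single coder-controller works for all disturbances whose critical rate is smaller. The critical rate is independent of the disturbance, as it is in Euclidean space, if and only if the group has polynomial growth.
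\end{abstract}

\textbf{MSC\ 2020.} 93C55, 93D15, 94A17, 37B40, 22E15

\section{Introduction}

The data-rate theorem concerns a controllable system $x_{k+1}=Ax_{k}+Bu_{k}+w_{k}$ on $\mathbb{R}^{d}$ whose controller receives $R$ bits per time step. For bounded disturbances $w_{k}$, the state can be kept bounded if $R$ is larger than
\[
\ent(A):=\sum_{|\lambda|>1}\log|\lambda|,
\]
and it cannot if $R$ is smaller, see Tatikonda and Mitter \cite{TM}. Here $\lambda$ runs through the eigenvalues of $A$ with multiplicity, and all logarithms have base $2$. Nair and Evans \cite{NE} found the same threshold for random disturbances, and Liberzon and Ne\v{s}i\'{c} \cite{LN} treated disturbances of unknown size. The disturbance does not enter the threshold.

Feedback entropy (Nair, Evans, Mareels and Moran \cite{NEMM}) and invariance entropy (Colonius and Kawan \cite{CK}) were introduced in order to find such thresholds for nonlinear systems, cf.\ Kawan \cite{Ka13,Ka20}, and Tomar, Rungger and Zamani \cite{TRZ} for uncertain systems. Linear systems on Lie groups were studied by Da Silva \cite{DS} in continuous time and by Colonius, Cossich and Santana \cite{CCS} in discrete time. The latter systems have the form $g_{k+1}=f_{u_{k}}(e)f_{0}(g_{k})$ with an automorphism $f_{0}$. By \cite{CCS}, the outer invariance entropy of a compact admissible pair $(K,Q)$ equals $\ent((df_{0})_{e})$ if the stable subgroup is closed and $K$ has positive Haar measure. Thus, without disturbances, the Euclidean formula persists.

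The present paper proves a data-rate theorem for the disturbed system
\[
g_{k+1}=f_{u_{k}}(e)\,f_{0}(g_{k})\,w_{k},\qquad w_{k}\in G,
\]
on an arbitrary connected Lie group $G$. The disturbance acts on the right, that is, in the moving frame, as is customary in invariant filtering (Barrau and Bonnabel \cite{BB}). It need not be small. Now the Euclidean formula fails in general. Let $\mathfrak{t}$ be the Lie algebra of the maximal central torus of $G$, let $A(g)$ be the map induced by $\Ad(g^{-1})(df_{0})_{e}$ on $\mathfrak{g}/\mathfrak{t}$, and let $J(\cdot)$ denote the product of the singular values larger than one. For a compact set $W$ of disturbance values put
\[
h(W)=\lim_{n\rightarrow\infty}\frac{1}{n}\max_{w_{0},\ldots,w_{n-1}\in W}\log J\bigl(A(w_{n-1})\cdots A(w_{0})\bigr).
\]
Our main result, Theorem \ref{main}, shows that no rate below $h(W)$ keeps the state bounded from an initial set of positive measure. Every rate above $h(W)$ suffices if the system is controllable in a fixed number of steps. For stationary ergodic disturbances with finite first moment and an independent initial state with a density, the same holds for boundedness in probability, with the expectation in place of the maximum. The coder-controller depends only on the system and on the rate. No assumption on the stable subgroup is needed. We do not decide what happens exactly at the critical rate, and we do not consider moments of the state.

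Theorem \ref{poly} then shows that the threshold is independent of the disturbance exactly when $G$ has polynomial growth. On every other connected Lie group, each finite rate is defeated by some bounded disturbance.

A joint spectral radius of exterior powers also appears in the work of Berger and Jungers \cite{BJ} on switched linear systems, where the switching signal is known to the receiver. Here its role is played by the disturbance, which the controller does not know and which may take a continuum of values. The main point is that this ignorance costs no additional rate. For $f_{0}=\mathrm{id}$ the problem is related to the growth of the sets $W^{n}$. Polynomial growth was characterized by Guivarc'h \cite{Gu} and Jenkins \cite{Je}. For word balls in reductive groups see Breuillard and Sert \cite{BS}, and for the growth rates of some solvable groups see Schwartz \cite{Sch} and Garcia-Lara \cite{GL}.

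Section \ref{S2} introduces the systems and the two exponents. Section \ref{S3} proves the volume estimate behind the lower bounds, and Section \ref{S4} constructs the quantizers behind the upper bounds. Section \ref{S5} contains the data-rate theorem and its consequence for invariance entropy. Section \ref{S6} deals with groups of polynomial growth.

\section{Linear systems with disturbances on Lie groups\label{S2}}

In this section we describe the systems and define the exponents which will turn out to be the critical rates.

Throughout, $G$ is a connected Lie group with identity $e$, Lie algebra $\mathfrak{g}$ and left invariant Haar measure $\nu$. We write $|g|$ for the distance from $e$ to $g$ in a fixed left invariant Riemannian metric. Closed balls are compact, and $g$ is a product of at most $1+|g|$ elements of the closed unit ball. The shift on sequences is denoted by $\Theta$.

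\begin{definition}
Let $U$ be a set with a distinguished element $0$. A linear system with disturbances on $G$ is given by
\[
\Sigma\ :\ g_{k+1}=f_{u_{k}}(g_{k})\,w_{k},\qquad u_{k}\in U,\ w_{k}\in G,
\]
where $f_{0}$ is an automorphism of $G$ and $f_{u}(g)=f_{u}(e)f_{0}(g)$ for all $u\in U$, $g\in G$. Its solutions are denoted by $\varphi(k,g,u,w)$. We write $\varphi(k,g,u)$ if $w\equiv e$ and $\psi(k,g,w)$ if $u\equiv0$.

We call $\Sigma$ \textbf{controllable} if there is $\kappa\in\mathbb{N}$ such that for every $g\in G$ some control $u$ satisfies $\varphi(\kappa,g,u)=e$.
\end{definition}

For $w\equiv e$ these are the systems of \cite{CCS}. For $G=\mathbb{R}^{d}$ and $f_{u}(x)=Ax+Bu$ with unrestricted $u$, controllability is the Kalman rank condition. Induction based on $f_{u}(ag)=f_{u}(a)f_{0}(g)$ gives, for $a,g\in G$,
\begin{equation}
\varphi(k,ag,u,w)=\varphi(k,a,u)\,\psi(k,g,w),\qquad\psi(k,g,w)=f_{0}^{k}(g)\,\omega_{k}, \label{sol}
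\end{equation}
where $\omega_{k}=f_{0}^{k-1}(w_{0})\cdots f_{0}(w_{k-2})w_{k-1}$.

For a linear map $A$ of a Euclidean space, with singular values $\sigma_{i}$, put
\[
J(A):=\prod_{i}\max\{1,\sigma_{i}\}=\Vert\Lambda A\Vert,
\]
where $\Lambda A$ is the induced map on the full exterior algebra. Thus $J$ is continuous and submultiplicative, it does not increase under restriction to an invariant subspace, and $\frac{1}{n}\log J(A^{n})\rightarrow\ent(A)$. A change of the inner product changes $J$ by a bounded factor.

Let $T$ be the largest compact connected subgroup of the center of $G$, with Lie algebra $\mathfrak{t}$. This torus is invariant under all automorphisms of $G$. Denote by $A(g)$ the map induced by $\Ad(g^{-1})(df_{0})_{e}$ on $\mathfrak{g}/\mathfrak{t}$, and put
\[
A_{n}(w):=A(w_{n-1})\cdots A(w_{0}),\qquad S_{n}(w):=\sum_{k=0}^{n-1}(1+|w_{k}|).
\]
Then $A_{n}(w)$ is induced by $\Ad(\omega_{n}^{-1})(df_{0})_{e}^{n}$. By submultiplicativity, $\log J(A_{n}(w))$ is at most a constant times $S_{n}(w)$.

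\begin{definition}
For a nonempty compact set $W\subset G$ let
\[
h(W):=\lim_{n\rightarrow\infty}\frac{1}{n}\max_{w\in W^{\mathbb{N}_{0}}}\log J(A_{n}(w)).
\]
An \textbf{ergodic disturbance} is a $\Theta$-invariant ergodic Borel probability measure $P$ on $G^{\mathbb{N}_{0}}$ with $\int|w_{0}|\,dP<\infty$. For such $P$ let
\[
h(P):=\lim_{n\rightarrow\infty}\frac{1}{n}\int\log J(A_{n}(w))\,dP(w).
\]
\end{definition}

By subadditivity both limits exist and equal the infima over $n$. Kingman's theorem gives $\frac{1}{n}\log J(A_{n}(w))\rightarrow h(P)$ for $P$-almost all $w$, and $h(P)$ is the sum of the positive Lyapunov exponents of $(A_{n})$, cf.\ Arnold \cite[Section 3.3]{Ar}. The number $2^{h(W)}$ is the joint spectral radius of $\{\Lambda A(g);\ g\in W\}$. Hence the theorem of Berger and Wang \cite{BW} expresses it by eigenvalues:
\begin{equation}
h(W)=\sup_{n\geq1}\ \max_{w\in W^{\mathbb{N}_{0}}}\ \frac{1}{n}\ent(A_{n}(w)). \label{BW}
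\end{equation}

The following rescaling will be used twice. Consider a flag $V=V^{1}\supset V^{2}\supset\cdots\supset\{0\}$ in a Euclidean space, and let $V_{i}$ be the orthogonal complement of $V^{i+1}$ in $V^{i}$. For $t\geq1$ let $\delta_{t}$ be multiplication by $t^{2i-1}$ on $V_{i}$. If $A$ preserves the flag, $\gr A$ denotes its block diagonal part with respect to $V=\bigoplus V_{i}$. The map $A\mapsto\gr A$ is multiplicative and preserves eigenvalues.

\begin{lemma}
\label{gr}If $A$ preserves the flag, then $\delta_{t}^{-1}A\delta_{t}\rightarrow\gr A$ for $t\rightarrow\infty$, locally uniformly in $A$. The Hilbert--Schmidt norm of $\delta_{t}^{-1}A\delta_{t}$ is at most that of $A$, and $J(\gr A)\leq J(A)$.
\end{lemma}

\begin{proof}
The block of $A$ from $V_{i}$ to $V_{k}$ vanishes for $k<i$, and conjugation multiplies it by $t^{2(i-k)}$. This gives the first two assertions. The exterior algebra is an orthogonal sum of subspaces on which $\Lambda\delta_{t}$ acts by distinct powers of $t$. Conjugation by $\Lambda\delta_{t}$ fixes the diagonal blocks of $\Lambda A$ and multiplies the others by nonzero powers of $t$. Since the conjugates converge to $\Lambda\gr A$, this map is the block diagonal part of $\Lambda A$. Its norm is therefore at most $\Vert\Lambda A\Vert$.
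\end{proof}

\section{A uniform volume estimate\label{S3}}

In this section we bound the measure of the set of initial states which one control can bring into a given compact set. In \cite{DS,CCS} this is done on the quotient by the stable subgroup. With disturbances there is no fixed stable subgroup, and we use instead that exponential coordinates linearize all automorphisms on one neighborhood. The argument for this is classical in the study of the injectivity of $\exp$, cf.\ Lazard and Tits \cite{LT}.

\begin{lemma}
\label{exp}Suppose that $T=\{e\}$. Then there is a closed ball $V$ around $0\in\mathfrak{g}$ such that every automorphism $\alpha$ of $G$ satisfies
\[
\exp V\cap\alpha^{-1}(\exp V)=\exp\bigl(V\cap(d\alpha)_{e}^{-1}V\bigr).
\]
\end{lemma}

\begin{proof}
Choose $V$ such that $\exp$ is injective on a neighborhood of $V$ and $\Vert\ad X\Vert<\pi$ for $X\in V$. The inclusion $\supset$ is clear. Let $X,Y\in V$ with $\alpha(\exp X)=\exp Y$, and put $X^{\prime}=(d\alpha)_{e}X$. We must show $X^{\prime}=Y$.

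Since $\exp X^{\prime}=\exp Y$, we have for all $t\in\mathbb{R}$
\[
\exp\bigl(\Ad(\exp tX^{\prime})Y\bigr)=\exp(tX^{\prime})\exp(Y)\exp(-tX^{\prime})=\exp Y.
\]
Hence $\Ad(\exp tX^{\prime})Y=Y$ for small $t$, and $[X^{\prime},Y]=0$. Thus $Z=X^{\prime}-Y$ satisfies $\exp Z=e$. It follows that $\ad Z$ is diagonalizable over $\mathbb{C}$ with eigenvalues in $2\pi i\mathbb{Z}$.

The maps $\ad X^{\prime}$ and $\ad Y$ commute. Both have spectral radius less than $\pi$, because $\ad X^{\prime}$ is conjugate to $\ad X$. Therefore $\ad Z=0$. So $\exp(\mathbb{R}Z)$ is a compact connected central subgroup, and $Z=0$.
\end{proof}

\begin{proposition}
\label{vol}For all compact $K,Q\subset G$ there is $C>0$ such that for all $n$, $u$ and $w$
\[
\nu\{g\in K;\ \varphi(n,g,u,w)\in Q\}\leq C\,J(A_{n}(w))^{-1}.
\]
\end{proposition}

\begin{proof}
By (\ref{sol}), $\varphi(n,g,u,w)=b\,\alpha(g)$ with $b=\varphi(n,e,u)\omega_{n}$ and the automorphism $\alpha(g)=\omega_{n}^{-1}f_{0}^{n}(g)\omega_{n}$. On $G/T$ it induces an automorphism with differential $A_{n}(w)$, and $\nu$ projects to a Haar measure of $G/T$.

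The group $G/T$ has no nontrivial central torus. In fact, the preimage of a central torus is compact, connected, solvable and normal. Hence it is a normal torus of the connected group $G$, so it is central and equals $T$. Thus we may assume $T=\{e\}$.

Take $V$ from Lemma \ref{exp}, with radius $r$. Cover $K$ and $Q$ by finitely many compact sets $K_{i}$ and $Q_{j}$ such that $K_{i}^{-1}K_{i}$ and $Q_{j}^{-1}Q_{j}$ lie in $\exp V$. Let $F=\{g\in K_{i};\ b\alpha(g)\in Q_{j}\}$. For $x\in F$,
\[
x^{-1}F\subset\exp V\cap\alpha^{-1}(\exp V)=\exp\bigl(V\cap A_{n}(w)^{-1}V\bigr).
\]
The set $V\cap A_{n}(w)^{-1}V$ lies in a box with sides $2r\min\{1,\sigma_{l}^{-1}\}$, where the $\sigma_{l}$ are the singular values of $A_{n}(w)$. The Jacobian of $\exp$ is bounded on $V$. Hence $\nu(F)$ is at most a constant times $J(A_{n}(w))^{-1}$, and we sum over $i$ and $j$.
\end{proof}

\section{Quantization of disturbed trajectories\label{S4}}

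In this section we show that the point $\psi(n,x,w)$ can be described, up to a bounded error, with a number of bits governed by $J$, although the receiver does not know $w$. We begin with nilpotent groups, where a sufficiently large cell absorbs any bounded disturbance.

\begin{lemma}
\label{nil}Let $N$ be a connected, simply connected nilpotent Lie group, and let $\gr$ refer to the lower central series of its Lie algebra $\mathfrak{n}$. There is $c_{1}>0$ with the following property. For every finite set $\mathcal{F}$ of automorphisms and every compact $D\subset N$ there is a compact set $Q_{N}\ni e$ such that, for each $\alpha\in\mathcal{F}$, the set $\alpha(Q_{N})D$ is covered by at most $c_{1}J(\gr(d\alpha)_{e})$ left translates of $Q_{N}$.
\end{lemma}

\begin{proof}
Identify $N$ with $\mathfrak{n}$ by $\exp$, so that automorphisms are linear. Let $\mathfrak{n}=\bigoplus V_{i}$ and $\delta_{t}$ be as in Lemma \ref{gr}, and define $X\ast_{t}Y=\delta_{t}^{-1}(\delta_{t}X\cdot\delta_{t}Y)$. We have $[V_{i},V_{j}]\subset\bigoplus_{k\geq i+j}V_{k}$ and $2(i+j)-1>(2i-1)+(2j-1)$. Hence the brackets $\delta_{t}^{-1}[\delta_{t}X,\delta_{t}Y]$ tend to zero for $t\rightarrow\infty$. Since the Baker--Campbell--Hausdorff series is finite, $X\ast_{t}Y\rightarrow X+Y$ uniformly on compact sets.

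Let $\mathbb{B}$ be the closed unit ball of $\mathfrak{n}$. The ellipsoid $(\gr\alpha)\mathbb{B}$ has a $\frac{1}{2}$-net with at most $c_{1}J(\gr\alpha)$ points, where $c_{1}$ depends only on $\dim N$. For $X\in\mathbb{B}$, $v\in D$ and a net point $Y$ with $|(\gr\alpha)X-Y|\leq\frac{1}{2}$, we have
\[
(-Y)\ast_{t}(\delta_{t}^{-1}\alpha\delta_{t}X)\ast_{t}(\delta_{t}^{-1}v)\longrightarrow(\gr\alpha)X-Y,
\]
uniformly in $X,v,Y$ and $\alpha\in\mathcal{F}$. Fix $t$ so large that the left hand side always lies in $\mathbb{B}$. Then $\alpha(\delta_{t}X)\cdot v\in(\delta_{t}Y)\cdot\delta_{t}\mathbb{B}$, and we take $Q_{N}=\delta_{t}\mathbb{B}$.
\end{proof}

In the next two statements $L$ is a Lie group with finitely many components whose identity component $L^{0}$ is simply connected. Its Lie algebra $\mathfrak{l}$ carries a fixed inner product, and $|s|_{L}$ is the word length with respect to a compact symmetric generating neighborhood of $e$.

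\begin{lemma}
\label{struct}There are a closed subgroup $H\subset L$, a compact set $E\ni e$ with $L=HE$, and a continuous surjective homomorphism $\chi:H\rightarrow\mathbb{Z}^{r}$ with the following properties. The kernel $N$ of $\chi$ is connected, simply connected and nilpotent, $\mathfrak{n}\subset[\mathfrak{l},\mathfrak{l}]$, and $|\chi(p)|\leq c_{2}|p|_{L}$ for some $c_{2}$ and all $p\in H$.
\end{lemma}

\begin{proof}
We use the structure theory in Varadarajan \cite[Section 3.18]{Va} and Knapp \cite[Theorems 6.31, 6.46, Proposition 7.9]{Kn}. Let $L^{0}=L_{\mathrm{rad}}\rtimes L_{s}$ be a Levi decomposition and $L_{s}=N_{s}A_{s}K_{s}$ an Iwasawa decomposition. Then $B=L_{\mathrm{rad}}N_{s}A_{s}$ is closed, connected, simply connected and solvable, and multiplication $B\times K_{s}\rightarrow L^{0}$ is a diffeomorphism. The commutator group $N=[B,B]$ is closed, connected, simply connected and nilpotent, and $B/N\cong\mathbb{R}^{r_{1}}$.

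The center of $L_{s}$ is a finitely generated discrete cocompact subgroup of $K_{s}$. The connected semisimple matrix group $\Ad(L_{s})\subset GL(\mathfrak{l})$ has finite center. Hence some subgroup $Z\cong\mathbb{Z}^{r_{2}}$ of finite index in the center of $L_{s}$ is central in $L^{0}$. So $BZ\cong B\times Z$ is closed and cocompact in $L$, and $BZ/N\cong\mathbb{R}^{r_{1}}\times\mathbb{Z}^{r_{2}}$. Let $H$ be the preimage of $\mathbb{Z}^{r_{1}+r_{2}}$ and $\chi$ the projection. Then $H$ is cocompact too, which gives $E$.

For $p\in H$ with $|p|_{L}=k$ take $e=s_{0},\ldots,s_{k}=p$ with $|s_{i}^{-1}s_{i+1}|_{L}\leq1$. Write $s_{i}=p_{i}z_{i}$ with $p_{i}\in H$, $z_{i}\in E$ and $z_{0}=z_{k}=e$. The elements $p_{i}^{-1}p_{i+1}=z_{i}s_{i}^{-1}s_{i+1}z_{i+1}^{-1}$ lie in a fixed compact subset of $H$, on which $\chi$ is bounded. Their product is $p$.
\end{proof}

It is essential in the following result that $c_{0}$ does not depend on $\Omega$.

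\begin{proposition}
\label{prod}There is $c_{0}>0$ such that the function
\[
\cost(s):=\log J\bigl(\Ad(s^{-1})|_{[\mathfrak{l},\mathfrak{l}]}\bigr)+c_{0}\log(2+|s|_{L}),\qquad s\in L,
\]
has the following property. For every compact $\Omega\subset L$ there is a compact $Q_{L}\subset L$ such that for every $b\geq0$ the set
\[
\Bigl\{s_{1}\cdots s_{k};\ k\geq1,\ s_{i}\in\Omega,\ \sum_{i=1}^{k}\cost(s_{i})\leq b\Bigr\}
\]
is covered by at most $2^{b}$ left translates of $Q_{L}$.
\end{proposition}

\begin{proof}
Take $H,E,\chi,N$ from Lemma \ref{struct}. For $\xi\in\mathbb{Z}^{r}$ choose $d_{\xi}\in\chi^{-1}(\xi)$ and put $\alpha_{\xi}(y)=d_{\xi}^{-1}yd_{\xi}$ for $y\in N$. The set $\Omega^{\prime}=H\cap E\Omega E^{-1}$ is compact. Hence $\Xi=\chi(\Omega^{\prime})$ is finite and $D=\{d_{\chi(p)}^{-1}p;\ p\in\Omega^{\prime}\}$ is a compact subset of $N$. Lemma \ref{nil} yields $Q_{N}$ and sets $\Gamma_{\xi}\subset N$ with
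\[
\alpha_{\xi}(Q_{N})D\subset\Gamma_{\xi}Q_{N},\qquad\#\Gamma_{\xi}\leq c_{1}J(\gr(d\alpha_{\xi})_{e})\qquad\text{for }\xi\in\Xi.
\]
Put $Q_{L}=Q_{N}E$. We call a pair $(\xi,\eta)$ with $\xi\in\Xi$, $\eta\in\Gamma_{\xi}$ a letter, and give it the weight $c_{3}(1+|\xi|)^{-r-1}/\#\Gamma_{\xi}$. Here $c_{3}$ is defined by $c_{3}\sum_{\xi\in\mathbb{Z}^{r}}(1+|\xi|)^{-r-1}=\frac{1}{2}$. The total weight of the letters is at most $\frac{1}{2}$.

We claim that, for suitable $c_{0}$ and all $x\in Q_{L}$, $s\in\Omega$, there is a letter $(\xi,\eta)$ of weight at least $2^{-\cost(s)}$ with $xs\in d_{\xi}\eta Q_{L}$. Write $x=yz$ with $y\in Q_{N}$, $z\in E$, and $zs=pz^{\prime}$ with $p\in H$, $z^{\prime}\in E$. Then $p\in\Omega^{\prime}$, so $p=d_{\xi}v$ with $\xi=\chi(p)\in\Xi$ and $v\in D$. Consequently
\[
xs=d_{\xi}\,\alpha_{\xi}(y)v\,z^{\prime}\in d_{\xi}\eta Q_{L}\quad\text{for some }\eta\in\Gamma_{\xi}.
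\]
Inner automorphisms of $N$ act trivially on the quotients of the lower central series. Hence $\gr(d\alpha_{\xi})_{e}=\gr(\Ad(p^{-1})|_{\mathfrak{n}})$. Using $p=zs(z^{\prime})^{-1}$ and Lemmas \ref{gr} and \ref{struct}, we find
\[
\#\Gamma_{\xi}\leq c_{1}J\bigl(\Ad(p^{-1})|_{[\mathfrak{l},\mathfrak{l}]}\bigr)\leq c_{4}J\bigl(\Ad(s^{-1})|_{[\mathfrak{l},\mathfrak{l}]}\bigr),\qquad1+|\xi|\leq c_{4}(2+|s|_{L}),
\]
with $c_{4}$ independent of $\Omega$. Since $2+|s|_{L}\geq2$, the claim holds with a constant $c_{0}$ depending only on $r,c_{3},c_{4}$.

Apply the claim successively to $s_{1},\ldots,s_{k}$, starting from $x=e$. If the total cost is at most $b$, then $s_{1}\cdots s_{k}\in d_{\xi_{1}}\eta_{1}\cdots d_{\xi_{k}}\eta_{k}Q_{L}$ for a word whose weight, the product of the weights of its letters, is at least $2^{-b}$. All nonempty words together have weight at most $\sum_{k\geq1}2^{-k}=1$. So at most $2^{b}$ words occur.
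\end{proof}

We return to $\Sigma$. For a constant $c>0$ and $\rho\in\mathbb{N}$ define
\[
\beta_{n,\rho}^{\ast}(w):=\left\{
\begin{array}{ll}
\log J(A_{n}(w))+c\log(1+S_{n}(w)) & \text{if }S_{n}(w)\leq\rho,\\
c\,S_{n}(w) & \text{if }S_{n}(w)>\rho,
\end{array}
\right.
\]
and, with the minimum taken over all partitions $0=k_{0}<\cdots<k_{l}=n$,
\[
\beta_{n,\rho}(w):=\min\sum_{i=0}^{l-1}\beta_{k_{i+1}-k_{i},\rho}^{\ast}(\Theta^{k_{i}}w).
\]

\begin{proposition}
\label{code}For a suitable constant $c$ the following holds. For every $n\geq1$ there are a Borel map $q_{n}:G\rightarrow G$ with countable range and $|q_{n}(y)^{-1}y|\leq1$ for all $y$, and a binary prefix code on this range, such that the length $\ell_{n}(y)$ of the codeword of $q_{n}(y)$ satisfies
\begin{equation}
\ell_{n}(\psi(n,x,w))\leq(1+\varepsilon)\beta_{n,\rho}(w)+C(\rho,\varepsilon) \label{length}
\end{equation}
for all $\rho\in\mathbb{N}$, $\varepsilon>0$, $|x|\leq1$ and $w\in G^{\mathbb{N}_{0}}$. The constants $C(\rho,\varepsilon)$ do not depend on $n,x,w$.
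\end{proposition}

\begin{proof}
First we make $f_{0}$ inner. Let $\widetilde{G}$ be the universal cover of $G/T$ and $\widetilde{f}$ its automorphism with differential $A(e)$. The real Zariski closure of the group generated by $A(e)$ is an abelian group of automorphisms of $\mathfrak{g}/\mathfrak{t}$ with finitely many components. Its exponential map is onto its identity component. So $A(e)^{p}=\exp(p\mathcal{D})$ for some $p\in\mathbb{N}$ and some $\mathcal{D}$ in its Lie algebra. The automorphism $A(e)\exp(-\mathcal{D})$ has order dividing $p$ and commutes with $\exp(\mathbb{R}\mathcal{D})$. This defines a group
\[
L=\widetilde{G}\rtimes(\mathbb{R}\times\mathbb{Z}/p\mathbb{Z})
\]
as in Proposition \ref{prod}. It satisfies $[\mathfrak{l},\mathfrak{l}]\subset\mathfrak{g}/\mathfrak{t}$ and contains an element $\tau$ with $\tau^{-1}g\tau=\widetilde{f}(g)$ for $g\in\widetilde{G}$. We extend the inner product of $\mathfrak{g}/\mathfrak{t}$ to $\mathfrak{l}$.

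Lifting a shortest path, choose for every $g\in G$ a lift $\widetilde{g}\in\widetilde{G}$ of $gT$ with $|\tau\widetilde{g}|_{L}\leq c_{5}(1+|g|)$, where $c_{5}\geq1$ is fixed. Then
\begin{equation}
\tau^{-n}\cdot\widetilde{x}\,(\tau\widetilde{w}_{0})\cdots(\tau\widetilde{w}_{n-1})\in\widetilde{G}\quad\text{is a lift of }\psi(n,x,w)T. \label{lift}
\end{equation}
Given $\rho$, let $\Omega\subset L$ be a compact set containing all $s$ with $|s|_{L}\leq c_{5}\rho$ and all $\widetilde{x}$ with $|x|\leq1$.

Consider a block $s=(\tau\widetilde{w}_{0})\cdots(\tau\widetilde{w}_{m-1})$. We have $|s|_{L}\leq c_{5}S_{m}(w)$, and $\Ad(s^{-1})$ restricts to $A_{m}(w)$ on $\mathfrak{g}/\mathfrak{t}$. If $S_{m}(w)\leq\rho$, then $s\in\Omega$ and
\[
\cost(s)\leq\log J(A_{m}(w))+c_{0}\log(2+c_{5}S_{m}(w)).
\]
Otherwise we write $s$ as a product of at most $c_{5}S_{m}(w)$ generators, each of bounded cost. In both cases $s$ is a product of elements of $\Omega$ of total cost at most $\beta_{m,\rho}^{\ast}(w)$, provided that $c$ is large. The choice of $c$ is independent of $m$ and $\rho$.

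Apply this to the blocks of a minimizing partition. The cost of $\widetilde{x}$ is at most some constant $c_{6}$. By Proposition \ref{prod}, for fixed $n$ and $b$ the elements (\ref{lift}) with $|x|\leq1$ and $\beta_{n,\rho}(w)\leq b$ are covered by $2^{b+c_{6}}$ left translates of $Q_{L}$. Hence they are covered by as many left translates in $\widetilde{G}$ of the compact set $Q_{L}^{-1}Q_{L}\cap\widetilde{G}$. Project this set to $G/T$, take the preimage in $G$, and cover the resulting compact set by unit balls. We obtain constants $C_{\rho}$ and sets $\Gamma(n,\rho,b)\subset G$ with at most $C_{\rho}2^{b}$ elements, such that $\psi(n,x,w)$ is within distance $1$ of $\Gamma(n,\rho,b)$ whenever $|x|\leq1$ and $\beta_{n,\rho}(w)\leq b$.

Fix $n$. Give each triple $(\rho,b,\gamma)$ with $\rho,b\in\mathbb{N}$ and $\gamma\in\Gamma(n,\rho,b)$ the weight $2^{-\rho-1}b^{-2}(C_{\rho}2^{b})^{-1}$. The weights sum to at most $1$. By Kraft's inequality the triples have a prefix code with lengths at most $b+2\log b+\rho+\log C_{\rho}+2$. Order the codewords by length and then lexicographically. For $y\in G$ take the first triple with $|\gamma^{-1}y|\leq1$. One exists, since $y=\psi(n,e,w)$ for some $w$. Put $q_{n}(y)=\gamma$ and use the codeword of this triple, which depends only on $\gamma$. Taking $b=\lceil\beta_{n,\rho}(w)\rceil$ gives (\ref{length}).
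\end{proof}

\section{Data rates and invariance entropy\label{S5}}

In this section we prove the data-rate theorem. We use a noiseless channel of constant rate.

\begin{definition}
A \textbf{coder-controller} of rate $R>0$ operates as follows. At time $k$ the coder sends $\lfloor R(k+1)\rfloor-\lfloor Rk\rfloor$ bits, which are Borel functions of $g_{0},\ldots,g_{k}$. The control $u_{k}$ is a function of the $\lfloor Rk\rfloor$ bits sent before time $k$.

For nonempty compact sets $K,W\subset G$, the coder-controller \textbf{stabilizes} $(K,W)$ if one compact set contains all closed-loop trajectories with $g_{0}\in K$ and $w\in W^{\mathbb{N}_{0}}$. A random trajectory is \textbf{bounded in probability} if $\sup_{k}\mathrm{Prob}(|g_{k}|>r)\rightarrow0$ for $r\rightarrow\infty$.
\end{definition}

Our main result is the following.

\begin{theorem}
\label{main}Let $\Sigma$ be a linear system with disturbances on a connected Lie group $G$, and let $R>0$.

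\begin{itemize}
\item[i)] Every coder-controller of rate $R$ has the following properties.
\begin{itemize}
\item[a)] It stabilizes no pair $(K,W)$ with $\nu(K)>0$ and $h(W)>R$.
\item[b)] Suppose that the law of $w$ is an ergodic disturbance $P$ with $h(P)>R$, and that $g_{0}$ is independent of $w$ and has a density with respect to $\nu$. Then $|g_{k}|\rightarrow\infty$ almost surely.
\end{itemize}

\item[ii)] If $\Sigma$ is controllable, there is a single coder-controller of rate $R$ with the following properties.
\begin{itemize}
\item[a)] It stabilizes every pair $(K,W)$ with $h(W)<R$.
\item[b)] If the law of $w$ is an ergodic disturbance $P$ with $h(P)<R$, then for every random initial state the trajectory is bounded in probability.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(i) The controller can produce at most $2^{Rn}$ words $(u_{0},\ldots,u_{n-1})$. By Proposition \ref{vol}, for compact $K,Q$ and every fixed $w$,
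\begin{equation}
\nu\{g_{0}\in K;\ g_{n}\in Q\}\leq C\,2^{Rn}J(A_{n}(w))^{-1}. \label{count}
\end{equation}
If $(K,W)$ is stabilized, then for a suitable $Q$ the left hand side equals $\nu(K)$ for all $n$ and $w\in W^{\mathbb{N}_{0}}$. For $\nu(K)>0$ this gives $h(W)\leq R$, which proves a).

In b), the right hand side of (\ref{count}) is summable in $n$ for $P$-almost all $w$. Apply the Borel--Cantelli lemma with $K$ and $Q$ ranging over the balls of integer radius. For each such $w$ we get $|g_{n}|\rightarrow\infty$ for $\nu$-almost all $g_{0}$. Fubini's theorem yields b).

(ii) \emph{Step 1: The coder-controller.} For each $a\in G$ fix a control $u^{a}$ with $\varphi(\kappa,a,u^{a})=e$ and $u_{k}^{a}=0$ for $k\geq\kappa$. Then $\varphi(n,a,u^{a})=e$ for all $n\geq\kappa$.

Time is divided into rounds $[t_{j},t_{j+1})$ of lengths $n_{j}$, and each message reports on what happened while the previous one was being sent. At time $t_{j}$ both sides know $n_{j-1}$ and an element $a_{j}\in G$. Initially $t_{0}=0$, $a_{0}=e$ and $n_{-1}=n_{-2}=1$. Using Proposition \ref{code}, the coder computes
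\[
y_{j}=a_{j}^{-1}g_{t_{j}},\qquad\gamma_{j}=q_{n_{j-1}}(y_{j}),\qquad n_{j}=\kappa+\lceil\ell_{n_{j-1}}(y_{j})/R\rceil.
\]
During the round it sends the codeword of $\gamma_{j}$, followed by zeros, while the controller applies $u^{a_{j}}$. Any $n$ consecutive steps carry at least $\lfloor Rn\rfloor$ bits. So the controller has the whole codeword after $n_{j}-\kappa$ steps, and it then knows $\gamma_{j}$ and $n_{j}$. Both sides put $a_{j+1}=f_{0}^{n_{j}}(\gamma_{j})$.

Write $y_{j}=\gamma_{j}x_{j}$, so that $|x_{j}|\leq1$. By (\ref{sol}), $g_{t_{j+1}}=\psi(n_{j},\gamma_{j}x_{j},\Theta^{t_{j}}w)$, and hence
\begin{equation}
y_{j+1}=\psi(n_{j},x_{j},\Theta^{t_{j}}w). \label{y}
\end{equation}

Let $k\in[t_{j},t_{j+1})$ and suppose that
\begin{equation}
n_{j-2},\,n_{j-1},\,n_{j}\leq D\qquad\text{and}\qquad|w_{t}|\leq D\ \text{ for }t_{j}\leq t<k. \label{good}
\end{equation}
The element $\gamma_{i}$ is determined by $n_{i-1}$ and a codeword of length at most $Rn_{i}$. Thus $\gamma_{j}$, $a_{j}$ and $u^{a_{j}}$ belong to finite sets depending only on $D$. Since $g_{t_{j}}=a_{j}\gamma_{j}x_{j}$, condition (\ref{good}) forces $g_{k}$ into a compact set depending only on $D$. It remains to bound the lengths of the rounds.

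\emph{Step 2: A recursive bound.} We treat a) and b) together. For a function $\phi\geq0$ on $G^{\mathbb{N}_{0}}$, let $\langle\phi\rangle$ be its supremum over $W^{\mathbb{N}_{0}}$ in case a) and its $P$-integral in case b). We claim that there are a Borel function $\phi\geq0$ with $\langle\phi\rangle<1$ and $C>0$ such that
\begin{equation}
n_{j+1}\leq C+\sum_{t_{j}\leq t<t_{j+1}}\phi(\Theta^{t}w)\quad\text{for all }j\geq0. \label{rec}
\end{equation}
With Jensen's inequality in case b), we have
\[
\langle\beta_{m,\rho}^{\ast}\rangle\leq\langle\log J(A_{m})\rangle+c\log(1+m\langle S_{1}\rangle)+c\,\langle S_{m}\mathbf{1}_{\{S_{m}>\rho\}}\rangle.
\]
The last term tends to zero for $\rho\rightarrow\infty$. Choosing first $m$ and then $\rho$, we achieve $\langle\beta_{m,\rho}^{\ast}\rangle<mR$. For sufficiently large $b$ the function
\[
\phi_{0}=\tfrac{1}{m}\beta_{m,\rho}^{\ast}+\max\{0,\beta_{1,\rho}^{\ast}-b\}
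\]
then satisfies $\langle\phi_{0}\rangle<R$.

For each residue $i$ modulo $m$, partition $[0,n)$ into the intervals $[t,t+m)\subset[0,n)$ with $t\equiv i$ and at most $2m$ intervals of length one. Averaging the resulting bounds over $i$ gives
\[
\beta_{n,\rho}(w)\leq2mb+\sum_{t=0}^{n-1}\phi_{0}(\Theta^{t}w).
\]
Together with (\ref{length}) and (\ref{y}) this proves (\ref{rec}), with $\phi=(1+\varepsilon)\phi_{0}/R$ and small $\varepsilon>0$.

\emph{Step 3: The lengths of the rounds.} The argument is modeled on the stability proof for queues by Loynes \cite{Lo}. Choose $\theta$ with $\langle\phi\rangle<\theta<1$, and put
\[
\delta=\frac{1-\theta}{2},\qquad n_{\ast}=\max\{n_{0},C/\delta\},\qquad M_{k}=\max_{0\leq l\leq k}\ \sum_{l\leq t<k}\bigl(\phi(\Theta^{t}w)-\theta\bigr).
\]
We claim that
\begin{equation}
n_{j}\leq(n_{\ast}+M_{k})/\delta\quad\text{whenever }k\in[t_{j},t_{j+1}). \label{round}
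\end{equation}
Let $i\in\{0,\ldots,j\}$ be the largest index with $n_{i}\leq n_{\ast}$. The case $i=j$ is clear. Otherwise let $\Delta=n_{i+1}+\cdots+n_{j}$. For $i<l\leq j$ we have $C\leq\delta n_{l}$, so summation of (\ref{rec}) yields
\[
(1-\delta)\Delta\leq\sum_{t_{i}\leq t<k}\phi(\Theta^{t}w)\leq\theta(k-t_{i})+M_{k}\leq\theta(n_{\ast}+\Delta)+M_{k}.
\]
Since $1-\delta-\theta=\delta$ and $n_{j}\leq\Delta$, the claim follows.

In case a) we have $M_{k}=0$. Moreover $n_{0}$ is bounded for $g_{0}\in K$, as one sees from (\ref{length}) with $n=1$, $x=e$ and $w_{0}=g_{0}$. So (\ref{good}) holds with one constant $D$ for all $k$ and all trajectories. This proves a).

In case b), extend $w$ to a two-sided stationary ergodic sequence. Each $M_{k}$ is stochastically dominated by $\sup_{l\geq0}\sum_{-l\leq t<0}(\phi(\Theta^{t}w)-\theta)$, which is almost surely finite by Birkhoff's theorem. The random variable $n_{\ast}$ is finite and does not depend on $k$. By (\ref{round}), the length of the round containing $k$ is bounded in probability, uniformly in $k$.

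If this length is at most $D_{1}$, the preceding round, if any, contains one of the times $k-D_{1},\ldots,k-1$. A union bound shows that its length is bounded in probability too. Repeating the argument gives the same for the round before it. Finally, $\max_{k-D_{1}\leq t<k}|w_{t}|$ is bounded in probability by stationarity. Hence the probability of (\ref{good}) tends to one for $D\rightarrow\infty$, uniformly in $k$. This proves b).
\end{proof}

The result can be phrased in terms of invariance entropy. Let $r_{\mathrm{inv}}(n,K,Q,W)$ be the least cardinality, possibly infinite, of a set $\mathcal{S}$ of controls with the following property: for all $g\in K$ and $w\in W^{\mathbb{N}_{0}}$ some $u\in\mathcal{S}$ satisfies $\varphi(k,g,u,w)\in Q$ for $1\leq k\leq n$. Put
\[
h_{\mathrm{inv}}(K,Q,W):=\limsup_{n\rightarrow\infty}\frac{1}{n}\log r_{\mathrm{inv}}(n,K,Q,W).
\]

\begin{corollary}
\label{inv}Let $K,W$ be nonempty compact sets with $\nu(K)>0$. Then $h_{\mathrm{inv}}(K,Q,W)\geq h(W)$ for every compact $Q$. If $\Sigma$ is controllable, the infimum over all compact $Q$ equals $h(W)$.
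\end{corollary}

\begin{proof}
Proposition \ref{vol} gives $\nu(K)J(A_{n}(w))\leq C\,r_{\mathrm{inv}}(n,K,Q,W)$ for all $w\in W^{\mathbb{N}_{0}}$. For $R>h(W)$, Theorem \ref{main} (ii) provides a compact $Q$ with $r_{\mathrm{inv}}(n,K,Q,W)\leq2^{Rn}$ for all $n$.
\end{proof}

\begin{remark}
We have $h(\{e\})=\ent(A(e))$. Suppose that the stable subgroup is closed. It is simply connected and nilpotent by \cite[Section 5]{CCS}, so it meets $T$ trivially. Then $(df_{0})_{e}|_{\mathfrak{t}}$ has determinant $\pm1$ and no eigenvalue of modulus less than one. Hence $\ent(A(e))=\ent((df_{0})_{e})$. Applied to compact neighborhoods of $Q$, Corollary \ref{inv} thus contains the lower bound for outer invariance entropy in \cite{CCS}.
\end{remark}

\begin{remark}
The same thresholds govern state estimation, for which no controllability is needed. Here the receiver must produce $\widehat{g}_{k}$ such that $\widehat{g}_{k}^{-1}\psi(k,g_{0},w)$ remains bounded. Consider the controllable system with $U=G$ and $f_{u}(g)=uf_{0}(g)$. Theorem \ref{main} (ii) yields the estimator $\widehat{g}_{k}=\varphi(k,e,u)^{-1}$. The proof of (i) applies to every estimator, since $\widehat{g}_{n}$ takes at most $2^{Rn}$ values.
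\end{remark}

\begin{remark}
In Theorem \ref{main} (ii) a), small additional disturbances on the left, $g_{k+1}=v_{k}f_{u_{k}}(g_{k})w_{k}$, do no harm. As $h(W)$ is an infimum over $n$, some compact neighborhood $W^{\prime}$ of $W$ has $h(W^{\prime})<R$. Let the compact set $Q$ contain the trajectories for $(K,W^{\prime})$, and choose a neighborhood $V$ of $e$ with $Wq^{-1}Vq\subset W^{\prime}$ for all $q\in Q$. By induction, every trajectory with $g_{0}\in K$, $v_{k}\in V$ and $w_{k}\in W$ is a trajectory for $(K,W^{\prime})$. Large disturbances on the left are not covered by our results.
\end{remark}

\begin{example}
On $G=SL(2,\mathbb{R})$ consider the system with scalar input
\[
g_{k+1}=\left[
\begin{array}{cc}
1 & u_{k}\\
0 & 1
\end{array}
\right](g_{k}^{\top})^{-1}w_{k},\qquad u_{k}\in\mathbb{R}.
\]
The points $\varphi(4,e,u)$ are the products of four alternately upper and lower unitriangular matrices. These exhaust $G$, so the system is controllable. Since $f_{0}^{2}=\mathrm{id}$, the formula of \cite{CCS} gives entropy zero.

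For the inner product $\tr(XY^{\top})$, the map $(df_{0})_{e}$ is an isometry and $J(\Ad(g^{-1}))=\Vert g\Vert^{2}$ with the operator norm. Hence $J(A_{n}(w))=\Vert\omega_{n}\Vert^{2}$. The set $W=\{g;\ \Vert g\Vert\leq2^{r}\}$, $r\geq0$, is invariant under $f_{0}$, and its critical rate is $h(W)=2r$.
\end{example}

\begin{example}
As in \cite{CCS}, let $G=\mathbb{R}_{+}\times\mathbb{R}$ be the affine group with the product $(x_{1},y_{1})(x_{2},y_{2})=(x_{1}x_{2},x_{1}y_{2}+y_{1})$. Let $f_{0}(x,y)=(x,\lambda y)$ with $\lambda>0$. The maps $A(x,y)$ are simultaneously triangular with diagonal entries $1$ and $\lambda/x$. By (\ref{BW}),
\[
h(W)=\max_{(x,y)\in W}\max\{0,\log(\lambda/x)\}.
\]
Thus errors of scale affect the critical rate, while errors of position do not.
\end{example}

\section{Groups of polynomial growth\label{S6}}

In both examples the critical rate depends on the disturbance. In this section we find all groups on which it does not.

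The group $G$ has polynomial growth if $\nu(W^{n})$ is bounded by a polynomial in $n$ for every compact $W$. By Guivarc'h \cite{Gu} and Jenkins \cite{Je}, this holds if and only if all eigenvalues of all $\Ad(g)$, $g\in G$, have modulus one. Examples are the compact groups, the nilpotent groups and the groups of rigid motions.

\begin{theorem}
\label{poly}For a linear system with disturbances on a connected Lie group $G$ the following are equivalent.

\begin{itemize}
\item[i)] $G$ has polynomial growth.
\item[ii)] $h(W)=h(P)=\ent(A(e))$ for all nonempty compact sets $W$ and all ergodic disturbances $P$.
\item[iii)] $\sup_{W}h(W)<\infty$.
\end{itemize}

If the system is controllable, these conditions hold if and only if some coder-controller of finite rate stabilizes all pairs $(K,W)$. In this case one exists for every rate $R>\ent(A(e))$.
\end{theorem}

\begin{proof}
Write $\overline{\Ad}(g)$ for the map induced by $\Ad(g)$ on $\mathfrak{g}/\mathfrak{t}$. The group $\mathcal{N}=\overline{\Ad}(G)$ is normal in the group $\mathcal{G}$ generated by $\mathcal{N}$ and $A(e)$. Let $\gr$ and $\delta_{t}$ refer to a composition series of $\mathfrak{g}/\mathfrak{t}$ under $\mathcal{G}$. Then $\gr\mathcal{G}$ is completely reducible, and by Clifford's theorem so is its normal subgroup $\gr\mathcal{N}$.

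We use Burnside's trace argument. A completely reducible group of real matrices spans a semisimple algebra. The form $\tr(XY)$ is nondegenerate on this algebra, since its kernel is an ideal of nilpotent elements. Hence a subset of the algebra is bounded if $\tr(XX_{i})$ is bounded on it for all members $X_{i}$ of a basis.

(i) $\Rightarrow$ (ii). The traces of the elements of $\gr\mathcal{N}$ are bounded. Choosing a basis of its span inside $\gr\mathcal{N}$, we see that $\gr\mathcal{N}$ is bounded. Since $A_{n}(w)=\overline{\Ad}(\omega_{n}^{-1})A(e)^{n}$, it follows that
\[
\tfrac{1}{n}\log J(\gr A_{n}(w))\rightarrow\ent(A(e))\quad\text{uniformly in }w.
\]
Lemma \ref{gr} gives $h(P)\geq\ent(A(e))$. Conjugation by $\delta_{t}$ does not change the exponent, so for all $n$ and $t$
\[
h(P)\leq\frac{1}{n}\int\log J(\delta_{t}^{-1}A_{n}(w)\delta_{t})\,dP(w).
\]
Let $t\rightarrow\infty$, using Lemma \ref{gr} and dominated convergence, and then $n\rightarrow\infty$. This gives the reverse inequality. For $h(W)$, replace the integral by the maximum and use uniform convergence.

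(ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i). Let $h^{\ast}$ be the supremum. For $g\in G$ and $k\geq1$ we have $\overline{\Ad}(g)A(e)^{k}=A_{k}(w)$ for a sequence $w$ with values in $\{e,g^{-1}\}$. By (\ref{BW}),
\[
|\tr(\overline{\Ad}(g)A(e)^{k})|\leq2^{kh^{\ast}}\dim G.
\]
By the Cayley--Hamilton theorem, the span of $\gr\mathcal{G}$ has a basis of the form $X_{i}=\gr(\overline{\Ad}(g_{i})A(e)^{k_{i}})$ with $k_{i}\geq1$. The last inequality bounds $\tr(XX_{i})$ for $X\in\gr\mathcal{N}$. So the group $\gr\mathcal{N}$ is bounded, and all eigenvalues of $\overline{\Ad}(g)$ have modulus one. As $\Ad(g)$ is the identity on $\mathfrak{t}$, (i) follows.

The assertions on coder-controllers now follow from Theorem \ref{main}.
\end{proof}

\end{document}
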